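\documentclass[11pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Normal}{\operatorname{N}}
\newcommand{\distr}{\stackrel{d}{\to}}
\newcommand{\prob}{\stackrel{\P}{\to}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\title{Mack's estimator on finely divided run-off triangles in a compound Poisson setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a run-off triangle of fixed size, large exposure asymptotics justify Mack's estimator of mean squared error of prediction in a compound Poisson model, but only on average. We ask what happens when the same claims are tabulated more finely. We consider positive claims with finite variance, continuous accident and delay densities with payments starting at once, an expected number $\alpha$ of claims, and $T\to\infty$ periods with $T=o(\alpha/\log\alpha)$. Under a condition on small claims, Mack's estimator for the total reserve is consistent if the number $\alpha/T^2$ of claims per cell diverges. This threshold is sharp. At and beyond it, we find the limit of the ratio of Mack's estimator to the asymptotic variance of the prediction error. Depending on the claim size distribution near zero, the estimator can be too small, too large, or too large by an unbounded factor. With a different estimator of the variance parameters, which is also unbiased in the distribution-free chain ladder, Mack's formula is consistent for every $T\to\infty$ without any condition on small claims.
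\end{abstract}

\noindent {\bf Keywords}: claims reserving, chain ladder, large exposure asymptotics, data granularity

\section{Introduction}

Before the chain ladder method can be used to predict outstanding claims costs, the individual payments must be aggregated into a run-off triangle. The length of the accident and development periods is the actuary's choice: the same payments may be tabulated by year, month, week or day. Each choice gives a chain ladder reserve and a value of Mack's estimator \cite{Mack-93} of its mean squared error of prediction. We study for which choices this value can be trusted.

Mack derived his estimator from assumptions on a given triangle, known as the distribution-free chain ladder. To compare different tabulations one needs a model for the individual claims. Engler and Lindskog \cite{Engler-Lindskog-24} connected Mack's estimator to such a model. They showed that it arises from a compound Poisson model, which violates Mack's assumptions, when the exposure $\alpha$ tends to infinity, the number $T$ of periods is fixed, and claim sizes are independent of delays. Harnau and Nielsen \cite{Harnau-Nielsen-18} had earlier used asymptotics with a fixed triangle for over-dispersed Poisson forecasts. In \cite{Engler-Lindskog-24} the estimators of the variance parameters have nondegenerate chi squared limits, so Mack's estimator is correct only on average. A finer triangle has more degrees of freedom, which suggests that refinement could make the estimator consistent. However, it also has fewer claims in each cell.

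Growing triangles have been studied from other points of view. Steinmetz and Jentsch \cite{Steinmetz-Jentsch-22,Steinmetz-Jentsch-23} obtained limit theorems by adding accident years, under Mack's assumptions and with first-year amounts bounded away from zero. Hiabu \cite{Hiabu-17} and Bischofberger et al.~\cite{Bischofberger-et-al-20} identified development factors with histogram estimators of a reversed-time hazard and analyzed these as the periods shrink. Taylor \cite{Taylor-25} examined how a change of mesh affects Mack's model and the variance of its forecast. We are not aware of any earlier result on the validity of Mack's estimator when a triangle of individual claims is refined.

Our main contribution is to determine the limit of Mack's estimator for the total reserve in this situation. We work in the compound Poisson model of Section \ref{sec:model}, where claim sizes may depend on delays, and let $T\to\infty$ with $T=o(\alpha/\log\alpha)$. The limit depends on the number $\alpha/T^2$ of claims per cell and on a constant $c\in[0,\infty]$, which is the claim size density at zero times the mean claim size, both at delay zero. If $\alpha/T^2\to\infty$ and $c<\infty$, then Mack's estimator is consistent. If $\alpha/T^2\to0$ and $\log T/\log\alpha\to\theta$, then its ratio to the correct asymptotic variance converges to an explicit limit. When the delay density vanishes at the maximal delay, and terms with a zero denominator are simply omitted, this limit is
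\begin{align*}
2(1-\theta+c\theta).
\end{align*}
In that case and for $\theta>1/2$, Mack's estimator is asymptotically too small for lognormal claims, too large by a factor two for exponential claims, and too large by an unbounded factor for gamma claims with shape parameter below one. We also show that the failure is caused by the estimators of the variance parameters alone. If they are replaced by a ratio of sums, which Royall and Eberhardt \cite{Royall-Eberhardt-75} introduced in survey sampling, then Mack's formula is consistent however fast $T$ tends to infinity.

The remaining sections are as follows. Section \ref{sec:model} specifies the model. Section \ref{sec:mack} defines Mack's estimator and its modification. Section \ref{sec:lea} states the asymptotic results, and Section \ref{sec:num} evaluates them in an example. Section \ref{sec:proofs} contains the proofs.

\section{The model}\label{sec:model}

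The number of claims is Poisson distributed with mean $\alpha$. Independently of this number, the claims are independent copies of a triple $(A,U,Z)$, where $A\in[0,1]$ is the accident time, $U\in[0,1]$ is the delay until payment and $Z$ is the claim size. We assume the following throughout.
\begin{itemize}
\item[(M1)] $A$ is independent of $(U,Z)$ and has a continuous and strictly positive density $\lambda$ on $[0,1]$.
\item[(M2)] $U$ has a continuous density $q$ on $[0,1]$, and $q(0)>0$.
\item[(M3)] Given $U=u$, the claim size is distributed as $Z(u)$, where $Z(u)>0$ and the map $u\mapsto Z(u)$ is continuous from $[0,1]$ to $L^2$.
\end{itemize}
We write $\mu(u)=\E[Z(u)]$ and $m(u)=\E[Z(u)^2]$. By (M3), these functions are continuous and positive, and the variables $Z(u)^2$ are uniformly integrable.

For an integer $T$, let $I_j=((j-1)/T,j/T]$. Let $X_{i,t}$ be the total size of the claims with $A\in I_i$ and $U\in I_t$, and let $C_{i,t}=X_{i,1}+\dots+X_{i,t}$. The cells $X_{i,t}$ are independent compound Poisson variables. The observed triangle $\{C_{i,t}:i+t\leq T+1\}$ generates the $\sigma$-algebra $\cD$. For fixed $T$ and $q>0$, this is the general model of \cite{Engler-Lindskog-24} with Poisson claim counts. It is their special model if $Z$ and $U$ are independent.

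We let $\alpha\to\infty$ along an arbitrary sequence and $T=T(\alpha)\to\infty$, and we write
\begin{align*}
n=\frac{\alpha}{T^2},\qquad L=\log\big(T\wedge\sqrt{\alpha}\big).
\end{align*}
Thus $n$ is the average expected number of claims per cell.

\subsection{Small claims}

Some statements use a further property.
\begin{itemize}
\item[(S)] There is a $c\in[0,\infty]$ such that $\mu(0)\P(Z(u)\leq z)/z\to c$ as $(u,z)\to(0,0)$, $z>0$.
\end{itemize}
Suppose for example that $Z$ and $U$ are independent. Then $c=0$ for claim counts ($Z\equiv1$), for lognormal claims, and for gamma claims with shape parameter above one. For exponential claims $c=1$. For gamma claims with shape parameter below one, $c=\infty$.

\section{Mack's estimator}\label{sec:mack}

A fine triangle contains zeros, and we interpret any ratio with denominator zero as zero. Put
\begin{align*}
S_t=\sum_{i=1}^{T-t}C_{i,t},\quad Y_t=\sum_{i=1}^{T-t}X_{i,t+1},\quad
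\wh f_t=1+\frac{Y_t}{S_t},\quad \wh g_t=\prod_{s=t}^{T-1}\wh f_s,\quad D_t=C_{T-t+1,t}.
\end{align*}
The chain ladder predictors are $\wh C_{i,t}=C_{i,T-i+1}\prod_{s=T-i+1}^{t-1}\wh f_s$ for $t\geq T-i+1$. The total outstanding amount and the total reserve are
\begin{align*}
R=\sum_{i=1}^T(C_{i,T}-C_{i,T-i+1}),\qquad \wh R=\sum_{i=1}^T(\wh C_{i,T}-C_{i,T-i+1}).
\end{align*}
When its terms are collected by development period, Mack's estimator \cite{Mack-93} of $\E[(R-\wh R)^2\mid\cD]$ is
\begin{align}\label{eq:mack}
\wh V=\sum_{t=1}^{T-1}\wh w_t\wh\sigma_t^2,\qquad
\wh w_t=\wh g_{t+1}^{\,2}\bigg(\wh B_t+\frac{\wh B_t^2}{S_t}\bigg),\qquad
\wh B_t=\sum_{i=T-t+1}^{T}\wh C_{i,t},
\end{align}
where, for $t\leq T-2$,
\begin{align}\label{eq:sigmahat}
\wh\sigma_t^2=\frac{1}{d_t}\sum_{i=1}^{T-t}\frac{\wh e_{i,t}^{\,2}}{C_{i,t}},\qquad \wh e_{i,t}=C_{i,t+1}-\wh f_tC_{i,t}.
\end{align}
Rows with $C_{i,t}=0$ do not contribute to this sum. The divisor may or may not be adjusted for them, and we treat both options:
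\begin{itemize}
\item[(D1)] $d_t=T-t-1$,
\item[(D2)] $d_t=\#\{i\leq T-t:C_{i,t}>0\}-1$.
\end{itemize}
For the last period we allow any choice with $0\leq\wh\sigma^2_{T-1}\leq\wh\sigma^2_{T-2}$, which includes Mack's extrapolation rule.

We also consider the modified estimator
\begin{align}\label{eq:modified}
\wt V=\sum_{t=1}^{T-1}\wh w_t\wt\sigma_t^2,\qquad
\wt\sigma_t^2=\frac{\sum_{i=1}^{T-t}\wh e_{i,t}^{\,2}}{S_t(1-H_t)},\qquad
H_t=\frac{1}{S_t^2}\sum_{i=1}^{T-t}C_{i,t}^2,
\end{align}
where the formula for $\wt\sigma^2_t$ applies for $t\leq T-2$ and $0\leq\wt\sigma^2_{T-1}\leq\wt\sigma^2_{T-2}$. In the distribution-free chain ladder with positive entries and variance parameters $\sigma_t^2$, the conditional mean of $\wh e_{i,t}^{\,2}$ given the first $t$ columns is $\sigma_t^2(C_{i,t}-C_{i,t}^2/S_t)$. Hence $\wt\sigma_t^2$ is unbiased in that model, just like $\wh\sigma_t^2$. It corresponds to the variance estimator for the ratio estimator in \cite{Royall-Eberhardt-75}.

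\section{Large exposure asymptotics}\label{sec:lea}

We first identify the quantity that Mack's estimator should estimate. Let
\begin{align*}
a=\frac{\E[Z]^2\lambda(1)m(0)}{q(0)\mu(0)^2}>0,\qquad b=\frac{q(1)m(1)}{\lambda(0)}\geq0,\qquad V=(a+b)\alpha L.
\end{align*}

\begin{theorem}\label{thm:clt}
Assume (M1)--(M3) and $T\to\infty$. Then
\begin{align*}
\frac{\wh R-R}{\sqrt V}\distr\Normal(0,1)\quad\text{and}\quad
\frac{\E[(R-\wh R)^2\mid\cD]}{V}\distr\chi^2_1.
\end{align*}
\end{theorem}

\begin{remark}
As in \cite{Engler-Lindskog-24}, the standardized conditional mean squared error has a random limit, and the target of estimation is the mean of that limit. We call an estimator consistent if its ratio to $V$ tends to one in probability.
\end{remark}

\begin{remark}
The constant $a$ comes from the most recent accident periods, and $b$ from the last development factors. The logarithm is a borderline failure of the integrability condition known from random truncation, see Woodroofe \cite{Woodroofe-85} and Stute and Wang \cite{Stute-Wang-08}.
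\end{remark}

\subsection{The limit of Mack's estimator}

Let $\Delta(s)=1$ under (D1) and $\Delta(s)=\int_0^1(1-e^{-s\lambda(x)})\,dx$ under (D2), and put
\begin{align}\label{eq:kappa}
\kappa=\int_0^\infty\frac{1}{\Delta(s)}\int_0^1\lambda(x)^2se^{-s\lambda(x)}\,dx\,ds.
\end{align}
Under (D1), $\kappa=1$. Under (D2), $1<\kappa<\infty$, and $\kappa=\pi^2/6$ if $\lambda$ is constant.

\begin{theorem}\label{thm:mack}
Assume (M1)--(M3), $T\to\infty$ and $T=o(\alpha/\log\alpha)$. Let $\wh V$ be defined with either (D1) or (D2).
\begin{itemize}
\item[(i)] If $n\to\infty$ and (S) holds with $c<\infty$, then $\wh V/V\prob1$. If $n/\log T\to\infty$, then the same holds without (S).
\item[(ii)] If $n\to n_0\in(0,\infty)$ and (S) holds with $c<\infty$, then $\wh V/V\distr1+c\Psi$, where $\Psi$ is the positive and nondegenerate random variable in \eqref{eq:Psi} below.
\item[(iii)] If $n\to0$, $\log T/\log\alpha\to\theta\in[1/2,1]$ and (S) holds, then
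\begin{align}\label{eq:rho}
\frac{\wh V}{V}\prob\rho=\frac{2a(1-\theta+\kappa c\theta)+b}{a+b}\in[0,\infty].
\end{align}
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Assume (M1)--(M3), (S), $T\to\infty$ and $T=o(\alpha/\log\alpha)$.
\begin{itemize}
\item[(i)] If $1/2<c<\infty$, as for exponential claims, then $\wh V$ is consistent if and only if $\alpha/T^2\to\infty$.
\item[(ii)] If $c=0$, then $\wh V$ is consistent if and only if $\limsup\log T/\log\alpha\leq1/2$.
\item[(iii)] In case (iii) of Theorem \ref{thm:mack}, $\P(|R-\wh R|\leq z\wh V^{1/2})\to2\Phi(z\sqrt\rho)-1$ for each $z>0$, where $\Phi$ is the standard normal distribution function.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:mechanism}
Two effects compete in \eqref{eq:rho}. The first is that the first payment in a row has no development ratio. Therefore \eqref{eq:sigmahat} registers variability only at delays beyond $T/\alpha$, where a typical row has received a payment. The prediction error, in contrast, accumulates evenly on a logarithmic scale over all ages from $\alpha^{-1/2}$ to $1$. This gives the factor $\log(\alpha/T)/\log\sqrt\alpha\to2(1-\theta)$.

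The second effect is that the square of the second payment in a row is divided by the first payment. For $0<c<\infty$, an average of $T$ reciprocal claim sizes grows like $c\log T/\mu(0)$. This gives the term $2\kappa c\theta$.
\end{remark}

\begin{remark}
Independence of claim size and delay is used in \cite{Engler-Lindskog-24} to arrive at Mack's estimator for fixed $T$. Theorem \ref{thm:mack}(i) does not need it, because in a fine triangle only delays near $0$ and near $1$ contribute to the leading order.
\end{remark}

\subsection{The modified estimator}

\begin{theorem}\label{thm:modified}
Assume (M1)--(M3) and $T\to\infty$. Then
\begin{align*}
\frac{\wt V}{V}\prob1\quad\text{and}\quad\frac{\wh R-R}{\wt V^{1/2}}\distr\Normal(0,1).
\end{align*}
\end{theorem}

\begin{remark}
Theorem \ref{thm:modified} requires neither (S) nor an upper bound on $T$. It covers triangles so fine that every claim has a row of its own. The reserve $\wh R$ and the weights $\wh w_t$ are the same as in \eqref{eq:mack}.
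\end{remark}

\section{Numerical illustration}\label{sec:num}

The threshold lies within the range of ordinary tabulations. With $100{,}000$ claims over ten years, monthly, weekly and daily triangles have $n\approx6.9$, $0.37$ and $0.0075$, respectively. For the daily triangle, $\log T/\log\alpha\approx0.71$. Table \ref{tab:coverage} shows the limiting coverage probabilities given by Corollary \ref{cor:threshold}(iii) and Theorem \ref{thm:modified}.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$\theta$ & $0.6$ & $0.7$ & $0.8$ & $0.9$ & $1$\\
\hline
Mack, $c=0$ & 0.92 & 0.87 & 0.78 & 0.62 & 0\\
Mack, $c=1$ & 0.99 & 0.99 & 0.99 & 0.99 & 0.99\\
Mack, $c=\infty$ & 1 & 1 & 1 & 1 & 1\\
Modified estimator & 0.95 & 0.95 & 0.95 & 0.95 & 0.95\\
\hline
\end{tabular}
\caption{Limiting coverage of the nominal 95\% normal prediction interval, for $q(1)=0$ and divisor (D1).}
\label{tab:coverage}
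\end{table}

The entries are limits, not simulation results. The leading term has order $\alpha L$ and terms of order $\alpha$ are neglected, so slow convergence should be expected. For instance, lognormal claims have $c=0$, but $\E[Z]\E[1/Z]$ can exceed $\log\alpha$ for realistic parameters. The second effect in Remark \ref{rem:mechanism} may then dominate in a given portfolio.

\section{Proofs}\label{sec:proofs}

We write $x\lesssim y$ if $x\leq Ky$ for all large $\alpha$, with $K$ independent of $\alpha$ and of the indices, and $x\asymp y$ if $x\lesssim y\lesssim x$. The constant $\delta>0$ may change from line to line. The abbreviation w.h.p.~means with probability tending to one, and $\ol W=W-\E[W]$. Whenever a development period $t$ is under consideration,
\begin{align*}
k=T-t.
\end{align*}
Let $\lambda_i=\int_{I_i}\lambda$, $\Lambda_t=\sum_{i\leq k}\lambda_i$, $Q_t=\int_0^{t/T}\mu q$ and $r_t=\int_{I_t}mq$. Then $\E[C_{i,t}]=\alpha\lambda_iQ_t$, $\E[S_t]=\alpha\Lambda_tQ_t$ and $\var(X_{i,t})=\alpha\lambda_ir_t$. Define
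\begin{gather*}
f_t=1+h_t=\frac{Q_{t+1}}{Q_t},\qquad g_t=\frac{Q_T}{Q_t},\qquad B_t=\alpha(1-\Lambda_t)Q_t,\\
w_t=g_{t+1}^2\bigg(B_t+\frac{B_t^2}{\E[S_t]}\bigg)=\frac{g_{t+1}^2B_t}{\Lambda_t},\qquad v_t=\frac{w_tr_{t+1}}{Q_t}.
\end{gather*}
Since $\lambda_i\asymp1/T$, $Q_t\asymp t/T$ and $q$ is bounded,
\begin{equation}\label{eq:orders}
\begin{gathered}
\E[X_{i,t}]\lesssim n,\quad\E[C_{i,t}]\asymp nt,\quad\E[S_t]\asymp ntk,\quad h_t\lesssim\frac1t,\\
g_t\asymp\frac Tt,\quad w_t\asymp\frac{\alpha T}{k},\quad v_t\lesssim\frac{\alpha T}{tk}=\alpha\Big(\frac1t+\frac1k\Big).
\end{gathered}
\end{equation}
We use these bounds without further reference. By continuity of $\lambda,q,\mu$ and $m$,
\begin{align}\label{eq:corners}
\frac{w_t}{\alpha}\to\frac{a\mu(0)}{m(0)}\ \text{ and }\ \frac{tv_t}{\alpha}\to a\quad\text{if }t\to\infty,\ \frac tT\to0;\qquad
\frac{kv_t}{\alpha}\to b\quad\text{if }\frac kT\to0.
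\end{align}

A sum $W$ of cells is compound Poisson, and its mean, its variance and its expected number of claims are of the same order. The claims are positive, so $\E[e^{-s\ol W}]\leq e^{s^2\var(W)/2}$ for $s\geq0$. Markov's inequality then gives
\begin{align}\label{eq:tail}
\P\big(W\leq1\vee\tfrac12\E[W]\big)\lesssim e^{-\delta\E[W]}.
\end{align}

Let
\begin{align*}
\tau=\frac{T}{\sqrt\alpha}=n^{-1/2},\quad t_0=\lceil\tau L^{-1/4}\rceil,\quad
\cT_0=\{t_0,\dots,T-t_0\},\quad\cT_1=\cT_0\setminus\{T-1\}.
\end{align*}
Then
\begin{align}\label{eq:t0}
\log\frac{T}{t_0}\sim L,\qquad\frac{T}{t_0}\leq\alpha^{1/2}L^{1/4},\qquad n(t_0-1)^2\leq L^{-1/2}.
\end{align}
In particular, $\min_{t\in\cT_0}\E[S_t]\asymp\alpha t_0/T\to\infty$.

We will need the following rule for harmonic sums. Let $t_0\leq t_1\leq T/2$ and $0\leq x_t\lesssim1/t$, and suppose that $tx_t\to x$ whenever $t/t_1\to\infty$ and $t/T\to0$. Then
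\begin{align}\label{eq:logsum}
\sum_{t_1\leq t\leq T/2}x_t=x\log(T/t_1)+o(L).
\end{align}
Indeed, for large fixed $M$ the terms outside $[Mt_1,T/M]$ contribute $O(\log M)$, and inside this interval $tx_t$ is uniformly close to $x$. The same rule applies with $k$ in place of $t$.

Finally, we use the H\'ajek--R\'enyi inequality \cite{Hajek-Renyi-55}: for independent centered $\eta_s$, $t_1\geq1$ and $x>0$,
\begin{align}\label{eq:HR}
\P\Big(\max_{t\geq t_1}\frac{|\eta_1+\dots+\eta_t|}{t}>x\Big)\leq\frac{1}{x^2}\sum_s\frac{\var(\eta_s)}{(s\vee t_1)^2}.
\end{align}

Two lemmas precede the proof of Theorem \ref{thm:clt}. The first is a version of the classical theorems of Lindeberg and Raikov.

\begin{lemma}\label{lem:array}
Let $W_j$ be sums over disjoint sets of cells, and let $\gamma_j$ be constants such that $\max_j|\gamma_j|\to0$ and $s_\alpha^2=\sum_j\gamma_j^2\var(W_j)$ is bounded.
\begin{itemize}
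\item[(a)] If $s_\alpha^2\to s^2$, then $\sum_j\gamma_j\ol W_j\distr\Normal(0,s^2)$.
\item[(b)] If $\max_j\gamma_j^2\var(W_j)\to0$, then $\sum_j\gamma_j^2\ol W_j^{\,2}-s_\alpha^2\prob0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:array}]
Suppose first that all claims are at most $M$. The cumulant of order $l\geq3$ of the sum in (a) is then bounded in absolute value by $(M\max_j|\gamma_j|)^{l-2}s_\alpha^2\to0$, which proves (a). Part (b) follows from Chebyshev's inequality and $\var(\ol W_j^{\,2})\leq M^2\var(W_j)+2\var(W_j)^2$.

In general, uniform integrability shows that the claims larger than $M$ account for at most a fraction $\epsilon_M$ of $\var(W_j)$, where $\epsilon_M\to0$ as $M\to\infty$. Removing them changes both sums by $O(\epsilon_M^{1/2})$ in $L^1$, and changes $s_\alpha^2$ by $O(\epsilon_M)$. Apply the bounded case along subsequences on which the reduced variance converges, and let $M\to\infty$.
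\end{proof}

Put
\begin{align*}
e_{i,t}=X_{i,t+1}-h_tC_{i,t}=\ol X_{i,t+1}-h_t\ol C_{i,t},\qquad\xi_t=\sum_{i\leq k}e_{i,t}=Y_t-h_tS_t.
\end{align*}
Since $Y_t$ and $S_t$ are independent and $\E[Y_t]=h_t\E[S_t]$,
\begin{align}\label{eq:xi}
\E[\xi_t^2]\lesssim\frac{\E[S_t]}{t},\qquad\text{and if }S_t>0,\quad\wh f_t-f_t=\frac{\xi_t}{S_t},\quad\wh e_{i,t}=e_{i,t}-\frac{\xi_tC_{i,t}}{S_t}.
\end{align}
Let $\cE$ be the event that $D_t=0$ for $t<t_0$, that $Y_t=0$ for $t>T-t_0$, and that $S_t\geq\E[S_t]/2$ for $t\in\cT_0$. For $t_0\leq t\leq T$, let
\begin{align*}
G_t=\sum_{s=t}^{T-t_0}\frac{\ol Y_s}{f_s\E[S_s]},\qquad
\zeta_t=2\sum_{s=t}^{T-t_0}\frac{\xi_s^2+Y_s|\ol S_s|}{\E[S_s]^2}+\sum_{s=T-t_0+1}^{T-1}h_s.
\end{align*}
Both variables depend only on the rows $i\leq T-t$.

\begin{lemma}\label{lem:factors}
\begin{itemize}
\item[(a)] $\max_{t\in\cT_0}|S_t/\E[S_t]-1|\prob0$ and $\P(\cE)\to1$.
\item[(b)] On $\cE$, $|\log(\wh g_t/g_t)-G_t|\leq\zeta_t$ for $t_0\leq t\leq T$. Moreover,
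\begin{align*}
\E[\zeta_t]\lesssim\Big(\frac{T}{\alpha t}\Big)^{1/2},\qquad\E[G_t^2]\lesssim\frac{T}{\alpha t}+\frac L\alpha.
\end{align*}
\item[(c)] $\max_{t\geq t_0}(|G_t|+\zeta_t)\prob0$ and $\max_{t\geq t_0}|\wh g_t/g_t-1|\prob0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:factors}]
(a) With $Y_0=\sum_{i\leq T}X_{i,1}$ and $S_0=S_T=0$, we have $S_t-S_{t-1}=Y_{t-1}-D_t$. Hence
\begin{align*}
S_t=\sum_{s=1}^t(Y_{s-1}-D_s)=\sum_{s=t+1}^T(D_s-Y_{s-1}).
\end{align*}
Each of the sequences $(Y_s)$ and $(D_s)$ has independent terms with variances $\lesssim\alpha/T$. Applying \eqref{eq:HR} to each sequence, from each end, gives
\begin{align*}
\max_{t\in\cT_0}\frac{|\ol S_t|}{t\wedge k}=O_{\P}\Big(\Big(\frac{\alpha}{Tt_0}\Big)^{1/2}\Big).
\end{align*}
The first claim follows because $\E[S_t]\asymp(t\wedge k)\alpha/T$ and $T/(\alpha t_0)\to0$. The expected number of claims in the $D_t$ with $t<t_0$ and the $Y_t$ with $t>T-t_0$ is $\lesssim n(t_0-1)^2\to0$. Thus $\P(\cE)\to1$.

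(b) Let $s\in\cT_0$. Since $\wh f_s,f_s\geq1$, on $\cE$ we have
\begin{align*}
\bigg|\log\frac{\wh f_s}{f_s}-\frac{\wh f_s-f_s}{f_s}\bigg|\leq\frac{\xi_s^2}{2S_s^2},\qquad
\wh f_s-f_s-\frac{\ol Y_s}{\E[S_s]}=-\frac{Y_s\ol S_s}{S_s\E[S_s]}.
\end{align*}
For $s>T-t_0$ we have $\wh f_s=1$ on $\cE$, so that $|\log(\wh f_s/f_s)|\leq h_s$. Summation over $s$ gives the first claim.

By \eqref{eq:xi} and the independence of $Y_s$ and $S_s$, the $s$th term of the first sum in $\zeta_t$ has mean $\lesssim s^{-1}\E[S_s]^{-1/2}\asymp s^{-1}(ns(T-s))^{-1/2}$. These bounds add up to $\lesssim(T/(\alpha t))^{1/2}$ over $t\leq s\leq T/2$, and to $\lesssim\alpha^{-1/2}$ over $s>T/2$. The second sum in $\zeta_t$ is $\lesssim(t_0-1)/T\leq\alpha^{-1/2}$. The terms of $G_t$ are independent with variances $\lesssim T^2/(\alpha s^2(T-s))$, which gives the bound on $\E[G_t^2]$.

(c) By (b), $\E[G_{t_0}^2]\to0$ and $\E[\zeta_{t_0}]\to0$. Use Kolmogorov's inequality for $G_t$, and the fact that $\zeta_t$ is nonincreasing in $t$.
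\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We have $\wh R-R=\sum_tD_t\wh g_t-\sum_iC_{i,T}$ and $\sum_iC_{i,T}=\alpha Q_T+O_{\P}(\sqrt\alpha)$. Moreover,
\begin{align}\label{eq:gD}
\E[g_tD_t]=\alpha Q_T\lambda_{T-t+1}\asymp\frac\alpha T,\qquad\var(g_tD_t)\lesssim\frac\alpha t.
\end{align}
In particular $\sum_{t<t_0}\E[g_tD_t]\lesssim\sqrt\alpha$. Hence, on $\cE$,
\begin{align}\label{eq:decomp}
\wh R-R=\sum_{t\geq t_0}g_t\ol D_t+\sum_{t\geq t_0}g_tD_t\Big(\frac{\wh g_t}{g_t}-1\Big)+O_{\P}(\sqrt\alpha).
\end{align}
By Lemma \ref{lem:factors}, uniformly in $t\geq t_0$,
\begin{align*}
|\wh g_t/g_t-1-G_t|\leq\zeta_t+o_{\P}(1)(|G_t|+\zeta_t).
\end{align*}
The variable $D_t$ belongs to row $T-t+1$ and is therefore independent of $(G_t,\zeta_t)$. It follows that
\begin{align*}
\sum_{t\geq t_0}\E[g_tD_t\zeta_t]\lesssim\sqrt\alpha,\qquad\sum_{t\geq t_0}\E[g_tD_t|G_t|]\lesssim\sqrt{\alpha L}.
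\end{align*}
So the second sum in \eqref{eq:decomp} equals $\sum_{t\geq t_0}g_tD_tG_t+o_{\P}(\sqrt{\alpha L})$.

For $t<t'$, the variable $\ol D_t$ is independent of $(G_t,D_{t'},G_{t'})$. The variables $g_t\ol D_tG_t$ are thus orthogonal, and their sum has second moment $\lesssim\alpha L\E[G_{t_0}^2]=o(\alpha L)$. What remains of the second sum is
\begin{align*}
\sum_{t\geq t_0}\E[g_tD_t]G_t=\sum_{t\in\cT_0}\beta_t\ol Y_t,\qquad
\beta_t=\frac{\alpha Q_T\sum_{s=t_0}^t\lambda_{T-s+1}}{f_t\E[S_t]}\lesssim\frac Tk.
\end{align*}
We have $\var(\beta_tY_t)\lesssim\alpha/k$. Together with \eqref{eq:gD}, this shows that $\sum_{t_0\leq t\leq T/2}\beta_t\ol Y_t$ and $\sum_{t>T/2}g_t\ol D_t$ are $O_{\P}(\sqrt\alpha)$. Consequently,
\begin{align*}
\wh R-R=\sum_{t_0\leq t\leq T/2}g_t\ol D_t+\sum_{T/2<t\leq T-t_0}\beta_t\ol Y_t+o_{\P}(\sqrt{\alpha L}).
\end{align*}
The terms involve disjoint sets of cells, and by \eqref{eq:t0} the coefficients are $\lesssim T/t_0=o(\sqrt{\alpha L})$. If $t/T\to0$, then $t\var(g_tD_t)/\alpha\to a$. If $k/T\to0$, then $\beta_t\Lambda_t\to1$ and $k\var(\beta_tY_t)/\alpha\to b$. By \eqref{eq:logsum}, the total variance is $(1+o(1))V$. Lemma \ref{lem:array}(a) gives the first statement.

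Finally, $R$ is independent of $\cD$ and $\var(R)\lesssim\alpha=o(V)$. The second statement follows from $\E[(R-\wh R)^2\mid\cD]=\var(R)+(\wh R-\E[R])^2$.
\end{proof}

The next two lemmas are used for both Theorem \ref{thm:mack} and Theorem \ref{thm:modified}.

\begin{lemma}\label{lem:weights}
We have $\max_{t\in\cT_0}\wh w_t/w_t=O_{\P}(1)$. If $t_1/\tau\to\infty$, then $\wh w_t/w_t\prob1$ uniformly over $t\in\cT_0$ with $t\geq t_1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Note that $\wh g_t\wh B_t=\sum_{s\leq t}\wh g_sD_s$. Put $\Gamma_t=\sum_{s\leq t}g_sD_s$, so that $\E[\Gamma_t]=g_tB_t\asymp\alpha t/T$. By Lemma \ref{lem:factors}(a) and (c), it suffices to prove both statements for $\Gamma_t/\E[\Gamma_t]$.

Fix $\epsilon>0$ and let $\Gamma_t'$ be the part of $\Gamma_t$ with $s\geq\epsilon\tau$. The probability that $\Gamma_t'\neq\Gamma_t$ for some $t$ is $\lesssim n(\epsilon\tau)^2=\epsilon^2$. Also, $0\leq1-\E[\Gamma_t']/\E[\Gamma_t]\lesssim\epsilon\tau/t$. By \eqref{eq:HR} and \eqref{eq:gD},
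\begin{align*}
\P\bigg(\max_{t\geq t_1}\frac{|\Gamma_t'-\E[\Gamma_t']|}{\E[\Gamma_t]}>x\bigg)
\lesssim\frac{\tau^2}{x^2}\sum_{s\geq\epsilon\tau}\frac{1}{s(s\vee t_1)^2}
\lesssim\frac{1}{x^2}\min\Big(\frac{1}{\epsilon^2},\frac{\tau}{\epsilon t_1}\Big).
\end{align*}
For the first statement take $t_1=1$ and $x$ large. For the second take $x$ small. In both cases $\epsilon$ is arbitrary.
\end{proof}

We call nonnegative random factors $(\pi_t)_{t\in\cT_1}$ \emph{regular} if $\max_t\pi_t=O_{\P}(1)$ and $\pi_t\prob1$ uniformly over the $t$ with $t\wedge k\geq Lt_0$. The factors $\wh w_t/w_t$ are regular by Lemma \ref{lem:weights}, since $Lt_0/\tau\to\infty$.

\begin{lemma}\label{lem:reduction}
\begin{itemize}
\item[(a)] The terms with $t\notin\cT_1$ contribute $O_{\P}(\alpha)$ to $\wh V$ and to $\wt V$.
\item[(b)] If $(\pi_t)$ is regular and the constants $\gamma_{i,t}$ satisfy $0\leq\gamma_{i,t}\lesssim\alpha T/(ntk^2)$, then
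\begin{align*}
\sum_{t\in\cT_1}\pi_t\sum_{i\leq k}\gamma_{i,t}\ol X_{i,t+1}^{\,2}
=\sum_{t\in\cT_1}\sum_{i\leq k}\gamma_{i,t}\var(X_{i,t+1})+o_{\P}(\alpha L).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
(a) On $\cE$ we have $\wh w_t=0$ for $t<t_0$, and $\wh e_{i,t}=0$ for $t>T-t_0$ and $i\leq k$. Only $t=T-1$ remains. If $t_0\geq3$, then $\wh\sigma^2_{T-2}=\wt\sigma^2_{T-2}=0$ on $\cE$, so this term vanishes too.

Along a subsequence with $t_0\leq2$ we have $\alpha/T\to\infty$ by \eqref{eq:t0}. Then $C_{i,t}/\E[C_{i,t}]\prob1$ for $i\leq2$ and $t\geq T-2$, and these means are of order $\alpha/T$. Since $\wh B_{T-1}\leq\sum_i\wh C_{i,T}=O_{\P}(\alpha)$, we get $\wh w_{T-1}=O_{\P}(\alpha T)$. By \eqref{eq:xi}, $|\wh e_{i,T-2}|\leq2|e_{1,T-2}|+2|e_{2,T-2}|=O_{\P}(\sqrt n)$ for $i\leq2$. Hence $\wh\sigma^2_{T-2}$ and $\wt\sigma^2_{T-2}$ are $O_{\P}(nT/\alpha)=O_{\P}(1/T)$, which proves (a).

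(b) The $t$th inner sum has mean $\lesssim\alpha(1/t+1/k)$. These means add up to $O(\alpha L)$, and to $O(\alpha\log L)$ over the $t\in\cT_1$ with $t\wedge k<Lt_0$. We may therefore replace $\pi_t$ by $1$. Now apply Lemma \ref{lem:array}(b) with squared coefficients $\gamma_{i,t}/(\alpha L)$. These are $\lesssim T/(\alpha Lt_0)$ for $t\leq T/2$, and $\lesssim1/(Lnt_0^2)\leq L^{-1/2}$ for $t>T/2$. Their products with $\var(X_{i,t+1})$ are $\lesssim1/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mack}]
We may assume that $T\leq\alpha$, so that $L\leq\log T\leq2L$. Let $\nu_{i,t}\asymp nt$ be the expected number of claims in $C_{i,t}$. Since $T=o(\alpha/\log\alpha)$, a union bound over the rows and \eqref{eq:tail} show that, for each fixed $u_0>0$,
\begin{align}\label{eq:large}
\text{w.h.p.~}C_{i,t}>1\text{ for all }i\text{ and all }t>u_0T.
\end{align}

\emph{Step 1: the divisors.} Put $d_t^0=\sum_{i\leq k}(1-e^{-\nu_{i,t}})$ if (D2) is used and $t\leq T/2$. Otherwise put $d_t^0=k-1$. In the former case, $d_t+1$ is a sum of independent indicators with mean $d_t^0\asymp T(1\wedge nt)$. By \eqref{eq:t0}, this mean is at least $T^{1/3}$ for $t\in\cT_1$ and large $\alpha$. Chernoff's bound and a union bound over $t$, together with \eqref{eq:large} for $t>T/2$, give $\max_{t\in\cT_1}|d_t/d_t^0-1|\prob0$.

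Write $\omega_t=w_t/d_t^0$ and $\wh\omega_t=\wh w_t/d_t$. Then Lemma \ref{lem:weights} also holds for $\wh\omega_t/\omega_t$, $t\in\cT_1$, and
\begin{align}\label{eq:omega}
\omega_t\lesssim\frac{\alpha T}{k^2(1\wedge nt)},\qquad\omega_t\lesssim\alpha T^{-1/3}\quad\text{for }t\leq T/2.
\end{align}

\emph{Step 2: negligible terms.} For an array $x=(x_{i,t})$, let $\|x\|^2=\sum_{t\in\cT_1}\wh\omega_t\sum_{i\leq k}x_{i,t}^2$. Call $x$ negligible if $\|x\|^2=O_{\P}(\alpha)$. By Step 1, a sufficient condition is $\sum_t\omega_t\sum_i\E[x_{i,t}^2;\cE]\lesssim\alpha$. By \eqref{eq:omega}, this condition holds if
\begin{align}\label{eq:negl}
\E[x_{i,t}^2]\lesssim\frac{1\wedge nt}{t^2}\qquad\text{or}\qquad
\E[x_{i,t}^2]\lesssim\frac1t\min\Big((nt)^2,\frac{1}{nt}\Big).
\end{align}
Here we used
\begin{align*}
\sum_t\frac{T}{kt^2}\lesssim1,\qquad
\sum_t\Big(\frac1t+\frac1k\Big)\min\Big(nt,\frac1{nt}\Big)\lesssim1+\frac{\log T}{nT}\lesssim1.
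\end{align*}

In the rest of this step we abbreviate $C=C_{i,t}$, $X=X_{i,t+1}$, $e=e_{i,t}$ and $\wh e=\wh e_{i,t}$. By Lemma \ref{lem:reduction}(a),
\begin{align}\label{eq:split}
\wh V=\big\|\wh e\,C^{-1/2}I\{C>1\}\big\|^2+\big\|\wh e\,C^{-1/2}I\{0<C\leq1\}\big\|^2+O_{\P}(\alpha).
\end{align}
By \eqref{eq:xi}, $\sum_{i\leq k}(\wh e-e)^2/C=\xi_t^2/S_t$ on $\cE$, and $\E[\xi_t^2/S_t;\cE]\lesssim1/t$. By \eqref{eq:omega}, $\sum_t\omega_t/t\lesssim\alpha$. Replacing $\wh e$ by $e$ therefore changes both arrays in \eqref{eq:split} by negligible arrays.

In the first array, write $e=\ol X-h_t\ol C$. We claim that
\begin{align}
\E\big[\ol C^{\,2}/C;C>1\big]&\lesssim1\wedge nt,\label{eq:b1}\\
\E\Big[\Big(\sqrt{\E[C]/C}\,I\{C>1\}-I\{nt\geq1\}\Big)^2\Big]&\lesssim\min\Big((nt)^2,\frac1{nt}\Big).\label{eq:b2}
\end{align}
For $nt<1$, the left-hand sides are at most $\var(C)$ and $\E[C]\P(C>0)$, respectively. For $nt\geq1$, consider the event $\{C>1\vee\E[C]/2\}$. On this event the two integrands are at most $2\ol C^{\,2}/\E[C]$ and $4\ol C^{\,2}/\E[C]^2$. On its complement both are at most $(1+\E[C])^2$, and \eqref{eq:tail} applies. This proves \eqref{eq:b1} and \eqref{eq:b2}.

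The variable $X$ is independent of $C$, and $\var(X)/\E[C]=r_{t+1}/Q_t\lesssim1/t$. So, by \eqref{eq:negl}, \eqref{eq:b1} and \eqref{eq:b2}, the first array in \eqref{eq:split} differs from $\ol X\E[C]^{-1/2}I\{nt\geq1\}$ by a negligible array. By Lemma \ref{lem:reduction}(b), the squared norm of the latter array is
\begin{align*}
\sum_{t\in\cT_1,\ nt\geq1}\frac{k}{d_t^0}v_t+o_{\P}(\alpha L).
\end{align*}
In this sum $k/d_t^0$ is bounded, and it tends to $1$ if $nt\to\infty$ and $k\to\infty$. We evaluate the sum by \eqref{eq:corners} and \eqref{eq:logsum}. For $t\leq T/2$ we take $t_1=\lceil1/n\rceil\geq t_0$, for which $T/t_1\asymp T\wedge(\alpha/T)$.

In the second array, write $eC^{-1/2}=XC^{-1/2}-h_tC^{1/2}$. The last term is negligible by \eqref{eq:negl}, because $\E[C;C\leq1]\lesssim1\wedge nt$. The triangle inequality for $\|\cdot\|$ now gives
\begin{align}\label{eq:main}
\wh V=\alpha\Big(a\log\Big(T\wedge\frac\alpha T\Big)+bL\Big)+\big(\Xi^{1/2}+O_{\P}(\sqrt\alpha)\big)^2+o_{\P}(\alpha L),
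\end{align}
where
\begin{align*}
\Xi=\sum_{t\in\cT_1}\wh\omega_t\sum_{i\leq k}\frac{X_{i,t+1}^2}{C_{i,t}}I\{0<C_{i,t}\leq1\}.
\end{align*}
The first term in \eqref{eq:main} is $(1+o(1))V$ in cases (i) and (ii), and $(2a(1-\theta)+b+o(1))\alpha L$ in case (iii). If $n/\log T\to\infty$, then \eqref{eq:tail} shows that w.h.p.~$C_{i,1}>1$ for all $i$, so that $\Xi=0$. This proves the second statement in (i). From now on we assume (S).

\emph{Step 3: small denominators.} Let $z_T=1/(T\sqrt L)$ and
\begin{align*}
J_{i,t}=\frac{I\{0<C_{i,t}\leq1\}}{C_{i,t}\vee z_T},\qquad\Xi_t=\sum_{i\leq k}X_{i,t+1}^2J_{i,t}.
\end{align*}
Then $\Xi\geq\sum_{t\in\cT_1}\wh\omega_t\Xi_t$ w.h.p. With $\varphi(z)=\P(0<C_{i,t}\leq z)$,
\begin{align}\label{eq:EJ}
\E[J_{i,t}]=\varphi(1)+\int_{z_T}^1\frac{\varphi(z)}{z^2}\,dz.
\end{align}
Let $F_t$ be the distribution function of a claim in $C_{i,t}$. It is a mixture of the distributions of $Z(u)$, $u\leq t/T$. With $\nu=\nu_{i,t}$,
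\begin{align}\label{eq:smallball}
\nu F_t(z)e^{-\nu}\leq\varphi(z)\leq\nu F_t(z)\P(C_{i,t}\leq z)\leq\nu F_t(z)e^{-\nu(1-F_t(z))}.
\end{align}
The lower bound is the probability that there is exactly one claim and that it is at most $z$. The first upper bound is the expected number of claims of size at most $z$ for which the other claims add up to at most $z$. The last bound holds because $C_{i,t}\leq z$ rules out claims larger than $z$.

Fix $\epsilon\in(0,1)$ and suppose that $\epsilon\leq nt\leq1/\epsilon$. Then $t/T\to0$ uniformly, and $\nu$ stays in a compact subset of $(0,\infty)$. For any fixed $z_1>0$, the range $z\geq z_1$ contributes $O(1)$ to \eqref{eq:EJ}. Since $\log(1/z_T)\sim\log T$, it follows from (S) and \eqref{eq:smallball} that
\begin{align}\label{eq:EJlimit}
\frac{\E[J_{i,t}]}{\nu_{i,t}e^{-\nu_{i,t}}\log T}\to\frac{c}{\mu(0)}\qquad\text{uniformly in }i\text{ and }\epsilon\leq nt\leq1/\epsilon.
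\end{align}
This includes the case $c=\infty$.

Suppose that $c<\infty$. Then there is a $u_0\in(0,1/2]$ such that $\P(Z(u)\leq z)\lesssim z$ for $u\leq u_0$ and $z>0$. If $0<C_{i,t}\leq z_T$ for some $t\leq u_0T$, then the claim with the smallest delay in row $i$ has delay at most $u_0$ and size at most $z_T$. The probability that this happens in some row is $\lesssim Tz_T\to0$. In view of \eqref{eq:large},
\begin{align}\label{eq:Xi}
\Xi=\sum_{t_0\leq t\leq u_0T}\wh\omega_t\Xi_t\qquad\text{w.h.p.}
\end{align}
For these $t$, \eqref{eq:tail}, \eqref{eq:EJ} and \eqref{eq:smallball} give $\E[J_{i,t}]\lesssim Lnte^{-\delta nt}$. Also, $X_{i,t+1}$ is independent of $J_{i,t}$ and $\E[X_{i,t+1}^2]\lesssim n(1+n)$. By \eqref{eq:omega}, after decreasing $\delta$ to absorb a factor $(1+nt)^2$,
\begin{align}\label{eq:dominate}
\E[\omega_t\Xi_t]\lesssim\alpha Lne^{-\delta nt},\qquad t_0\leq t\leq u_0T.
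\end{align}
If $n\to\infty$, then $\sum_{t\geq1}ne^{-\delta nt}\to0$, so $\Xi=o_{\P}(\alpha L)$. This completes the proof of (i).

\emph{Step 4: concentration.} Let $n$ be bounded and $c\in[0,\infty]$. For a deterministic set $\cA\subset\{t\in\cT_1:\epsilon\leq nt\leq1/\epsilon\}$, put $\Xi_{\cA}=\sum_{t\in\cA}\omega_t\Xi_t$. We show that
\begin{align}\label{eq:conc}
\Xi_{\cA}-\E[\Xi_{\cA}]=o_{\P}(\alpha L+\E[\Xi_{\cA}]).
\end{align}
A cell $X=Z_1+\dots+Z_N$ satisfies $X^2I\{X>M\}\leq\sum_{j\leq N}(NZ_j)^2I\{NZ_j>M\}$. Since $N$ is Poisson distributed,
\begin{align*}
\E[X^2;X>M]\leq\E[N]\E\big[(N+1)^2Z_1^2;(N+1)Z_1>M\big]\leq\epsilon_M\E[X^2].
\end{align*}
Here $\epsilon_M\to0$ as $M\to\infty$, uniformly over the cells, because $\E[N]$ is bounded and the squared claim sizes are uniformly integrable. Let $\Xi_{\cA}^M$ be $\Xi_{\cA}$ with the factor $I\{X_{i,t+1}\leq M\}$ inserted in every term. Then $\E|\Xi_{\cA}-\Xi_{\cA}^M|\leq\epsilon_M\E[\Xi_{\cA}]$.

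In each row,
\begin{align*}
\sum_tX_{i,t+1}I\{X_{i,t+1}\leq M,\ C_{i,t}\leq1\}\leq M+1,
\end{align*}
since the sum is at most $C_{i,t'+1}$, where $t'$ is the last contributing index. Moreover, $\omega_t\lesssim\alpha/(\epsilon T)$ on $\cA$, and $J_{i,t}\leq T\sqrt L$. So each row contributes at most $K\alpha\sqrt L$ to $\Xi_{\cA}^M$, where $K$ depends on $\epsilon$ and $M$. These contributions are independent and nonnegative, whence
\begin{align*}
\var(\Xi_{\cA}^M)\leq K\alpha\sqrt L\,\E[\Xi_{\cA}]\leq KL^{-1/2}(\alpha L+\E[\Xi_{\cA}])^2.
\end{align*}
Letting first $\alpha\to\infty$ and then $M\to\infty$ proves \eqref{eq:conc}.

\emph{Step 5: proof of (iii).} Let $\cA=\{t:\epsilon\leq nt\leq1/\epsilon\}$. Since $n\to0$, we have $\min\cA/\tau\geq\epsilon\tau\to\infty$. So $\cA\subset\cT_1$ for large $\alpha$, and $\wh\omega_t/\omega_t\prob1$ uniformly on $\cA$. With $s=q(0)nt$, uniformly in $i$ and $t\in\cA$,
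\begin{align*}
\nu_{i,t}\sim\lambda(i/T)s,\qquad\E[X_{i,t+1}^2]\sim m(0)\lambda(i/T)q(0)n,\qquad
\omega_t\sim\frac{\alpha a\mu(0)}{m(0)T\Delta(s)}.
\end{align*}
By \eqref{eq:EJlimit} and convergence of Riemann sums,
\begin{align*}
\frac{\E[\Xi_{\cA}]}{\alpha\log T}\to ac\int_{q(0)\epsilon}^{q(0)/\epsilon}\frac{1}{\Delta(s)}\int_0^1\lambda(x)^2se^{-s\lambda(x)}\,dx\,ds.
\end{align*}
If $c=\infty$, then \eqref{eq:conc} gives $\Xi/(\alpha L)\prob\infty$. If $c<\infty$, then \eqref{eq:dominate} shows that the terms $\omega_t\Xi_t$ with $t\notin\cA$ and $t_0\leq t\leq u_0T$ have total mean $\lesssim\alpha L(\epsilon+e^{-\delta/\epsilon})$. Recall that $\max_t\wh\omega_t/\omega_t=O_{\P}(1)$. Using \eqref{eq:Xi} and \eqref{eq:conc} and letting $\epsilon\to0$, we obtain $\Xi/(\alpha\log T)\prob a\kappa c$. In both cases \eqref{eq:rho} follows from \eqref{eq:main} and $\log T\sim2\theta L$.

\emph{Step 6: proof of (ii).} Now $t_0=1$ for large $\alpha$, and $L\sim\log T$. Put $\ell(x)=n_0q(0)\lambda(x)$. For fixed $t$, \eqref{eq:EJlimit} and \eqref{eq:conc} with $\cA=\{t\}$ give $\Xi_t/(d_tL)\prob c\psi_t$, where
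\begin{align*}
\psi_t=\frac{1}{\mu(0)\Delta(n_0q(0)t)}\int_0^1\big(m(0)\ell(x)+\mu(0)^2\ell(x)^2\big)\,t\ell(x)e^{-t\ell(x)}\,dx.
\end{align*}
Let $D_1^*,D_2^*,\dots$ be independent compound Poisson variables, where $D_s^*$ has expected number of claims $s\ell(1)$ and claim sizes distributed as $Z(0)$. For fixed $t$, $(D_1,\dots,D_t)\distr(D_1^*,\dots,D_t^*)$. Lemma \ref{lem:factors} gives $\wh B_t=\sum_{s\leq t}(t/s)D_s+o_{\P}(1)$ and $\wh B_t/S_t\prob0$. Hence, jointly for finitely many $t$,
\begin{align*}
\frac{\wh w_t}{\alpha}\distr w_t^*=\frac{\E[Z]^2}{n_0\mu(0)^2q(0)^2}\,\frac{t}{(t+1)^2}\sum_{s=1}^t\frac{D_s^*}{s}.
\end{align*}
Define
\begin{align}\label{eq:Psi}
\Psi=\frac{1}{a+b}\sum_{t=1}^\infty\psi_tw_t^*.
\end{align}
The means $\E[w_t^*]$ are bounded and $\psi_t$ decays exponentially, so $\E[\Psi]<\infty$. The variable $\Psi$ is a series in the independent $D_s^*$ with positive coefficients. It is therefore nondegenerate, and it is a.s.~positive because $\P(D_s^*=0)\to0$. The bound \eqref{eq:dominate} controls the terms of \eqref{eq:Xi} with large $t$, uniformly in $\alpha$. Thus $\Xi/V\distr c\Psi$, and (ii) follows from \eqref{eq:main}.
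\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Every subsequence has a further subsequence to which one of the three cases of Theorem \ref{thm:mack} applies. If $1/2<c<\infty$, then the limit is nondegenerate in case (ii). In case (iii), $2(1-\theta+\kappa c\theta)>2-\theta\geq1$, so $\rho>1$. This proves (i). If $c=0$, then the limit is $1$, except in case (iii) with $\theta>1/2$, where $\rho<1$. This proves (ii). Part (iii) follows from Theorems \ref{thm:clt} and \ref{thm:mack} and Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:modified}]
We first show that the factors $(1-H_t)^{-1}$ are regular. Let $2\leq k_1\leq T/2$. Divide $\{t\in\cT_1:k\geq k_1\}$ into blocks that are dyadic in $t$ for $t\leq T/2$ and dyadic in $k$ for $t>T/2$. Let $t'$ and $k'$ be the largest values of $t$ and $k$ in a block. On $\cE$, throughout the block,
\begin{align*}
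H_t\lesssim\frac{1}{(nt'k')^2}\sum_{i\leq k'}C_{i,t'}^2,
\end{align*}
and the right-hand side has mean $\lesssim1/k'+1/(nt'k')$. Summing over the blocks gives
\begin{align}\label{eq:H}
\E\Big[\max_{t\in\cT_1,\ k\geq k_1}H_t;\cE\Big]\lesssim\frac{\log T}{T}+\frac{1}{k_1}+\frac{T}{\alpha t_0}.
\end{align}
In particular, $H_t\prob0$ uniformly over $t\in\cT_1$ with $k\geq L$.

Now fix $k_1$. Along any subsequence on which $\cT_1$ contains an index with $k<k_1$, the number $t_0$ is bounded, and so $\alpha/T\to\infty$. For each such index, $C_{i,t}/\E[C_{i,t}]\prob1$ for $i\leq k$, and hence $H_t\prob1/k\leq1/2$. Together with \eqref{eq:H}, this gives $\limsup\P(\max_{t\in\cT_1}H_t>3/4)\lesssim1/k_1$. Since $k_1$ is arbitrary, regularity follows.

By Lemmas \ref{lem:factors}, \ref{lem:weights} and \ref{lem:reduction}(a),
\begin{align}\label{eq:Vtilde}
\wt V=\sum_{t\in\cT_1}\pi_t\frac{w_t}{\E[S_t]}\sum_{i\leq k}\wh e_{i,t}^{\,2}+O_{\P}(\alpha),\qquad
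\pi_t=\frac{\wh w_t}{w_t}\,\frac{\E[S_t]}{S_t}\,\frac{1}{1-H_t},
\end{align}
and $(\pi_t)$ is regular. If $\wh e_{i,t}$ is replaced by $\ol X_{i,t+1}$, then Lemma \ref{lem:reduction}(b), \eqref{eq:corners} and \eqref{eq:logsum} show that the sum in \eqref{eq:Vtilde} equals
\begin{align*}
\sum_{t\in\cT_1}v_t+o_{\P}(\alpha L)=V+o_{\P}(\alpha L).
\end{align*}
It remains to bound the effect of this replacement. By \eqref{eq:xi}, on $\cE$,
\begin{align*}
\sum_{i\leq k}\big(\wh e_{i,t}-\ol X_{i,t+1}\big)^2\leq2h_t^2\sum_{i\leq k}\ol C_{i,t}^{\,2}+2\xi_t^2H_t.
\end{align*}
Multiply by $w_t/\E[S_t]$ and sum over $\cT_1$. The first term then has mean $\lesssim\sum_t\alpha T/(kt^2)\lesssim\alpha$. For the second term, recall that $\E[w_t\xi_t^2]/\E[S_t]\lesssim\alpha(1/t+1/k)$. The indices with $k\geq L$ contribute $o_{\P}(\alpha L)$ by \eqref{eq:H}. Those with $k<L$ contribute $O_{\P}(\alpha\log L)$, since $H_t\leq1$. As $\max_t\pi_t=O_{\P}(1)$, the triangle inequality for weighted sums of squares yields $\wt V/V\prob1$. The second statement follows from Theorem \ref{thm:clt} and Slutsky's theorem.
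\end{proof}

\end{document}
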